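# An Optimal Linear-Query Algorithm for Non-Monotone DR-submodular Maximization under Size Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a non-negative, non-monotone DR-submodular function on $\{0,\dots,B\}^n$ subject to a size constraint $k$. For $B=k$, Tran and Pham gave a deterministic $(1/4-\epsilon)$-approximation with $O_\epsilon(n\log k)$ queries. The best ratio available from later work, with any polynomial number of queries, is below $0.4705$. We give a deterministic algorithm for the same problem with ratio $1-1/e-\epsilon\approx0.632-\epsilon$ and $O_\epsilon(n)$ queries, independently of $k$. Both the ratio and the dependence on $n$ are optimal. For general $B$, the algorithm has the same ratio and makes $n\,2^{O_\epsilon(\lceil k/B\rceil)}$ queries, and we show that an exponential dependence on $k/B$ is necessary.

**Keywords:** Approximation algorithm · DR-submodular · Integer lattice · Size constraint · Query complexity

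## 1 Introduction

Many tasks in budget allocation, advertising and data summarization distribute a limited number of units among the elements of a ground set $E$. An element may receive several units, and a unit becomes less useful as the allocation grows. Soma and Yoshida [22] model this by calling a function on the integer lattice *DR-submodular* if

$$f(x+\mathbf 1_v)-f(x)\ \ge\ f(y+\mathbf 1_v)-f(y)$$

for all $v\in E$ and $x\le y$ such that $y+\mathbf 1_v$ is in the domain. The marginal gains may be negative.

**Definition 1 (DrSMC).** The input is a set $E$ of $n$ elements, positive integers $B$ and $k$, and a value oracle for a DR-submodular function $f:\{0,\dots,B\}^E\to\mathbb R_{\ge0}$. The goal is to maximize $f(x)$ subject to $\|x\|_1\le k$.

Tran and Pham [26] study this problem with $B=k$, so that only the total budget restricts the allocation. Their main theorem gives a deterministic $(1/4-\epsilon)$-approximation with $O(\frac n\epsilon\log\frac1\epsilon\log k)$ queries.

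A better ratio is known at a higher cost. Ene and Nguyen [11] reduce DrSMC to maximizing a submodular set function on $O(n\log k)$ items under a knapsack constraint. Chen, Gao, Lin, Sun and Zhang [8] recently approximated the latter problem deterministically within $\chi-\epsilon$. Here $0.4641<\chi<0.4705$, and $\chi$ is the optimal constant for general down-closed convex constraints. Their query bound is a polynomial whose degree depends on $\epsilon$.

This leaves two questions. **(1)** What is the best ratio for the problem of [26]? **(2)** Can it be approached deterministically with a linear number of queries, however large $k$ is?

**Our Contributions and Techniques.** We answer both questions. Write $r=\lceil k/B\rceil$, so that the setting of [26] is $r=1$.

- We give a deterministic $(1-1/e-\epsilon)$-approximation with $n\,2^{O(r\log^2(1/\epsilon))}$ queries (Theorem 2). For $B=k$ this yields, for example, ratio $0.63$ with $O(n)$ queries. The exact ratio $1-1/e$ is attained with $n^{O(r)}$ queries (Corollary 1).
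- For $B=k$, no polynomial-query algorithm has a constant ratio above $1-1/e$, and every deterministic constant-ratio algorithm needs $\Omega(n)$ queries. For $r\le n$, every constant ratio above $1/2$ needs $2^{\Omega(r)}$ queries (Theorem 3). Thus, for $r\le n$ and small fixed $\epsilon$, ratio $1-1/e-\epsilon$ is attainable with $\mathrm{poly}(n)$ queries exactly when $r=O(\log n)$.

*Table 1. Algorithms for non-monotone DrSMC with $B=k$.*

| Reference | Ratio | Queries | Type |
|---|---|---|---|
| [20] with the reduction of [11] | $1/4-\epsilon$ | $O_\epsilon(n\log k)$ | Randomized |
| FastDrSub+ [26] | $1/4-\epsilon$ | $O_\epsilon(n\log k)$ | Deterministic |
| [8] with the reduction of [11] | $\chi-\epsilon<0.4705$ | $(n\log k)^{O_\epsilon(1)}$ | Deterministic |
| **Theorem 2** | $1-1/e-\epsilon$ | $O_\epsilon(n)$ | Deterministic |
| **Corollary 1** | $1-1/e$ | $n^{O(1)}$ | Deterministic |

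Our results show that the choice $B=k$ in [26] is more than a normalization. Hardness bounds for non-monotone set functions, including the bound $0.478$ quoted there, concern $B=1$ and do not carry over to $B=k$. When $r$ grows faster than $\log n$, our query bound is superpolynomial, and we claim no improvement over [8].

Non-monotonicity still matters when $B=k$. On the two-variable function $x_2(k-x_1)+\sum_{i=0}^{x_1-1}(k+1-i)$, the standard greedy algorithm obtains $k(k+3)/2$, while the optimum is at least $k^2$.

A greedy solution can damage the optimum substantially only through its large coordinates. We therefore run greedy repeatedly and cap every coordinate that was large in an earlier run. One of the runs does little damage. If the caps exclude a valuable part of the optimum, that part lies in a small, explicit pool of coordinates, and we guess it.

The guesses then allow the cap to rise. A guessed part of high value is a good starting point, and a guessed part of low value can be discarded to free its budget. Either way we gain enough to pay for a higher cap. The cap grows geometrically, so only $O(r\log(1/\epsilon))$ coordinates are guessed along any branch.

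**Organization.** Section 2 reviews earlier work, and Section 3 gives notation and two basic lemmas. Section 4 presents the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Works

**Monotone DR-submodular functions.** Soma and Yoshida [23] obtain ratio $1-1/e-\epsilon$ on the lattice by adapting the threshold greedy algorithm of Badanidiyuru and Vondrák [4]. For monotone set functions, Kuhnle [17] and Li et al. [18] reach this ratio deterministically with linearly many queries by first estimating the optimum. The constant $1-1/e$ is optimal [19, 27].

**Non-monotone DR-submodular functions.** Soma and Yoshida [24] treat the unconstrained lattice problem, and Khodabakhsh and Nikolova [16] consider size constraints. For down-closed convex constraints, and for set functions under matroid or knapsack constraints, the ratio has risen from $0.401$ [6] to $4/9$ [2], $2\sqrt3-3$ [1], and $\chi$ [8], each up to $\epsilon$. An upper bound of about $0.47044$ holds already under a cardinality constraint [2].

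For cardinality-constrained set functions, Chen et al. [10] give a deterministic nearly linear algorithm with ratio $0.377-\epsilon$. Rubinstein and Zhao [21] give a fixed-parameter algorithm with ratio $0.539$. With $B=1$, Theorem 2 raises the latter ratio to $1-1/e-\epsilon$ using $n\,2^{O_\epsilon(k)}$ queries.

Several of our tools come from this literature. Our estimator uses two disjoint solutions and a value-dependent threshold, as in [9, 26], on items of doubling sizes, as in [11]. We schedule the items so that no logarithmic factor appears in the query count. Building disjoint solutions to control non-monotonicity is an idea used in [3, 12, 15], and Lemma 1 is a lattice form of a lemma of [7]. Guessing part of an optimum to create slack is familiar from knapsack algorithms [25]. The new ingredient is the recursion that finds the coordinates worth guessing and raises the cap as it does so.

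## 3 Preliminaries

We call $\{0,\dots,B\}^E$ the *box*, and write $\mathsf{opt}$ for the optimal value. We assume non-negativity only on the box, since a DR-submodular function that is non-negative on all of $\mathbb Z_{\ge0}^E$ is monotone. Replacing $B$ by $\min\{B,k\}$ and then $k$ by $\min\{k,nB\}$ preserves the feasible set and does not increase $r$. So we may assume that the input satisfies $B\le k\le nB$.

Let $f(d\mid x)=f(x+d)-f(x)$, and let $x\vee y$ be the coordinatewise maximum. The vector $x|_A$ agrees with $x$ on $A$ and is zero elsewhere. We write $t_+=\max\{t,0\}$ and $\alpha=1-1/e$.

Adding units one at a time shows that $f(d\mid x)\ge f(d\mid y)$ whenever $x\le y$, $d\ge0$, and $y+d$ is in the box. Two consequences are

$$f(x+y)\le f(x)+f(y),\tag{1}$$

$$f(z\vee w)-f(z)\le\sum_{v:\,w(v)>z(v)}(w(v)-z(v))\,f(\mathbf 1_v\mid z).\tag{2}$$

Moreover, for non-negative integer vectors $d_i$, the set functions $S\mapsto f(w+\sum_{i\in S}d_i)$ and $S\mapsto f(w-\sum_{i\in S}d_i)$ are submodular whenever their arguments stay in the box.

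**Lemma 1.** Let $p\in[0,1]$, let $w$ be a vector in the box, and let $z$ be a random vector in the box. Then $\mathbb E f(z)\ge(1-p)f(w)$ under either of the following conditions:

(i) $z\ge w$, and $\mathbb E[z(v)-w(v)]\le p\,(B-w(v))$ for every $v$;

(ii) $z\le w$, and $\mathbb E[w(v)-z(v)]\le p\,w(v)$ for every $v$.

*Proof.* We use [7, Lemma 2.2]. It states that if $g$ is a non-negative submodular set function and a random set $S$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb E g(S)\ge(1-p)g(\emptyset)$.

For (i), create $B-w(v)$ copies of $\mathbf 1_v$ for each $v$. Let $g(S)$ be the value of $f$ at $w$ plus the copies in $S$. Given $z$, form $S$ by choosing $z(v)-w(v)$ of the copies of each $\mathbf 1_v$ uniformly at random. Every copy is chosen with probability at most $p$, and $g(S)=f(z)$. For (ii), use $w(v)$ copies of $-\mathbf 1_v$ in the same way. ∎

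The next lemma removes the dependence on $k$.

**Lemma 2.** Let $m\ge2$ be an integer and $\Delta=\max\{1,\lfloor k/(m^2n)\rfloor\}$. Define the *coarse instance* by $f'(x)=f(\Delta x)$, $B'=\lfloor B/\Delta\rfloor$ and $k'=\lfloor k/\Delta\rfloor$. Then

$$1\le B'\le k'\le2m^2n,\qquad \lceil k'/B'\rceil\le2r,\qquad \mathsf{opt}'\ge(1-1/m)^2\,\mathsf{opt}.$$

If $x$ is feasible for the coarse instance, then $\Delta x$ is feasible for the original one.

*Proof.* The last claim and the case $\Delta=1$ are immediate. Otherwise $k/(2m^2n)\le\Delta\le B/m^2$ and $B'\ge B/(2\Delta)$, which give the first two claims.

Let $o$ be optimal and put $w(v)=o(v)-\lfloor o(v)/m\rfloor$. Lemma 1(ii) gives $f(w)\ge(1-1/m)\mathsf{opt}$. Since $t-\lfloor t/m\rfloor$ is non-decreasing on the integers, $B-w(v)\ge\lfloor B/m\rfloor\ge m\Delta$.

Round every entry of $w$ up to a multiple of $\Delta$, obtaining $z$. Then $z(v)-w(v)\le\Delta-1\le(B-w(v))/m$. Hence $z$ is in the box, and Lemma 1(i) gives $f(z)\ge(1-1/m)f(w)$. Finally, $z(v)\le(1-1/m)o(v)+\Delta$, so $\|z\|_1\le(1-1/m)k+n\Delta\le k$. Thus $z/\Delta$ is feasible for the coarse instance. ∎

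## 4 The Proposed Algorithms

We present three procedures. Estimate finds $\mathsf{opt}$ within a constant factor. CapGreedy runs threshold greedy between given lower and upper vectors. The main algorithm, OptDrSub, chooses these vectors. The first two procedures will be applied to the coarse instance, and their analysis assumes only $B\le k$.

### 4.1 Estimation Algorithm (Estimate)

Let $J=\lfloor\log_2B\rfloor$. For each $v\in E$, create items $(v,0),\dots,(v,J)$ of sizes $b_0=1$ and $b_j=2^{j-1}$ for $j\ge1$. The first $j+1$ items have total size $2^j\le B$. Define the submodular set function

$$g(S)=f\Big(\sum_{(v,j)\in S}b_j\mathbf 1_v\Big),$$

and write $g(i\mid S)=g(S\cup\{i\})-g(S)$. The algorithm builds two disjoint sets of items. In round $j$ it examines item $(v,j)$ of every element $v$ that has not yet had an item rejected.

**Algorithm 1: Estimate**

1. Set $X=Y=\emptyset$ and mark all elements active. Throughout, $V$ denotes $g(X)+g(Y)$.
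2. For $j=0,\dots,J$, and for each active $v$:
   - Choose $S\in\{X,Y\}$ maximizing $\gamma=g((v,j)\mid S)$.
   - If $\gamma>b_jV/k$, add $(v,j)$ to $S$. Otherwise deactivate $v$.
3. Return $\Gamma=8V$.

**Theorem 1.** Estimate makes $O(n+k)$ queries, and $\mathsf{opt}\le\Gamma\le48\,\mathsf{opt}$.

*Proof.* Accepted items have positive gain, so $V$ never decreases. For $i\le j$, an increment of size $b_j$ splits into $b_j/b_i$ increments of size $b_i$. Hence

$$g((v,j)\mid S')\le\frac{b_j}{b_i}\,g((v,i)\mid S)\tag{3}$$

whenever $S\subseteq S'$, $(v,i)\notin S$ and $(v,j)\notin S'$.

*Queries.* Suppose round $j\ge1$ accepts $a_j>0$ items, and let $V'$ be the value of $V$ before this round. The predecessors of these items were accepted in round $j-1$, so $V'>0$. By (3), the total gain in round $j$ is at most twice that in round $j-1$, and hence at most $2V'$. It is also at least $a_jb_jV'/k$. Therefore $a_j\le2k/b_j$. The number of examined items is at most $2n+\sum_{j\ge1}2k/b_j\le2n+4k$, and each costs two queries.

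*Lower bound on $\Gamma$.* Round each non-zero entry of an optimum down to a power of two. The result corresponds to a set $O$ of items with total size at most $k$. Lemma 1(ii) gives $g(O)\ge\mathsf{opt}/2$.

Consider the final $X$, $Y$ and $V$. An item $(v,j)\notin X\cup Y$ was rejected or follows a rejected item, so (3) gives $g((v,j)\mid X)\le b_jV/k$. The marginal gain to $X$ of an item of $Y$ is at most the gain with which it was accepted. Summing these bounds,

$$g(O\cup X)\le g(X)+g(Y)+V=2V.$$

The same holds for $O\cup Y$. Since $X\cap Y=\emptyset$, submodularity and non-negativity give $g(O)\le g(O\cup X)+g(O\cup Y)\le4V$. Thus $\mathsf{opt}\le8V$.

*Upper bound on $\Gamma$.* If the accepted items have total size at most $k$, then $V\le2\,\mathsf{opt}$. Otherwise take the shortest suffix of the sequence of accepted items whose size is at least $k$. Let $V_0$ be the value of $V$ just before this suffix. The acceptance rule gives $V-V_0\ge V_0$, so the suffix contributes at least $V/2$.

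Split the suffix into its first item, its other items in $X$, and its other items in $Y$. Each part has size at most $k$, and so contributes at most $\mathsf{opt}$ by submodularity. Hence $V\le6\,\mathsf{opt}$. ∎

### 4.2 Capped Greedy Algorithm (CapGreedy)

Fix an integer $m\ge16$, put $\delta=1/m$, and let $\Gamma$ be the output of Estimate. CapGreedy receives a feasible starting vector $s$ and an upper vector $u\ge s$ in the box.

**Algorithm 2: CapGreedy$(s,u)$**

1. Set $x=s$ and $K=k-\|s\|_1$. If $K=0$, return $x$.
2. For $i=0,\dots,T$, where $T=\lceil m\ln(48m^2)\rceil$:
   - Set $\tau_i=(1-\delta)^i\,\Gamma/(\delta K)$.
   - For each $v\in E$, add $\mathbf 1_v$ to $x$ as long as $\|x\|_1<k$, $x(v)<u(v)$ and $f(\mathbf 1_v\mid x)\ge\tau_i$.
3. Return $x$.

The output is feasible. There are at most $k$ successful threshold tests, and at most $n$ failed tests per threshold. A run therefore makes $O(nm\log m+k)$ queries. Its *iterates* are all the values taken by $x$, including the first and the last.

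**Lemma 3.** Let $s\le w\le u$ and $\|w-s\|_1\le\lambda K$, where $\lambda\in[0,1]$. Suppose that $L\le\mathsf{opt}$ and that $f(z\vee w)\ge L$ for every iterate $z$. Then the output satisfies

$$f(x)\ge\Big(1-\frac\lambda e\Big)L+\frac\lambda e f(s)-2\delta\,\mathsf{opt}.$$

*Proof.* The value never decreases during the run, so the claim holds if $f(x)\ge L$. This covers $K=0$, where $w=s$. Assume from now on that $K\ge1$ and that the gap $L-f(z)$ is positive at every iterate.

Suppose pass $i$ ends with unused budget, and let $z$ be the iterate at that time or a later one. Every $v$ with $z(v)<u(v)$ failed the threshold test in pass $i$, so $f(\mathbf 1_v\mid z)<\tau_i$. By (2),

$$L-f(z)\le\lambda K\tau_i.\tag{4}$$

If the budget is never exhausted, then $L-f(x)\le K\tau_T\le\delta\Gamma/48\le\delta\,\mathsf{opt}$. This proves the claim, because $f(s)<L$.

Otherwise exactly $K$ units are added. Put $\lambda'=\max\{\lambda,\delta\}$. A unit added at $z$ gains at least $(1-\delta)(L-f(z))/(\lambda'K)$. In pass $0$ this follows from $L\le\Gamma$ and $\lambda'\ge\delta$. In a later pass it follows from (4) for the preceding pass. Consequently,

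$$L-f(x)\le e^{-(1-\delta)/\lambda'}\,(L-f(s)).$$

Since $e^{-t}\le1/(et)$ for $t>0$, the exponential factor is at most $\lambda'/(e(1-\delta))\le\lambda/e+2\delta$. The lemma follows from $L-f(s)\le\mathsf{opt}$. ∎

The next lemma measures the benefit of knowing a part $y$ of a good solution. We may either start from $y$ or leave it out.

**Lemma 4.** Let $w$ be feasible, let $0\le y\le w$, and let $\omega,\theta\in[0,1]$ with $\|w-y\|_1\le(1-\omega)k$. For $s\in\{0,y\}$, put $w_s=w-y+s$. Suppose that for each such $s$ there is a run CapGreedy$(s,u)$ with $w_s\le u$ whose iterates all satisfy

$$f(z\vee w_s)\ge(1-\theta)f(w_s).$$

Then the better output of these runs has value at least

$$\Big(\alpha+\frac\omega{12}-\theta\Big)f(w)-2\delta\,\mathsf{opt}.$$

*Proof.* Let $P$ be the better output value and $F=f(w)$. Apply Lemma 3 with $L=(1-\theta)f(w_s)$. For $s=y$ take $\lambda=1$, which gives

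$$P+2\delta\,\mathsf{opt}\ge(\alpha-\theta)F+f(y)/e.\tag{5}$$

For $s=0$ take $\lambda=1-\omega$. By (1), $f(w-y)\ge F-f(y)$. Since $\alpha+\omega/e\le1$, we obtain

$$P+2\delta\,\mathsf{opt}\ge\Big(\alpha+\frac\omega e\Big)(1-\theta)(F-f(y))\ge\Big(\alpha+\frac\omega e-\theta\Big)F-f(y).\tag{6}$$

If $f(y)\ge\omega F/4$, use (5) and $1/(4e)>1/12$. Otherwise use (6) and $1/e-1/4>1/12$. ∎

### 4.3 Optimal Approximation Algorithm (OptDrSub)

The main algorithm explores a tree of guesses. A call Search$(y,d)$ at depth $d$ supposes that $y$ agrees with a near-optimal solution on $\operatorname{supp}y$. It runs CapGreedy several times and collects in a pool $Z$ the coordinates that exceed a cap $c$. Its children extend $y$ by a few coordinates from $Z$.

**Algorithm 3: OptDrSub$(f,B,k,\epsilon)$**

1. Set $m=\lceil8/\epsilon\rceil$ and $\delta=1/m$. Pass to the coarse instance of Lemma 2. From here on, $f$, $B$, $k$ and $r$ refer to this instance.
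2. Compute $\Gamma$ with Estimate. Set $H=m+\lceil13\ln m\rceil$ and $q=\max\{1,\lfloor B/m^2\rfloor\}$. Let $\mathcal L$ be the set of multiples of $q$ in $[1,B]$.
3. Call Search$(0,0)$. Return $\Delta x$, where $x$ is a recorded vector of largest value.

**Procedure Search$(y,d)$**

1. Set $\pi(y)=\delta+\|y\|_1/(12k)$, $c=\lfloor B\pi(y)\rfloor$ and $Z=\emptyset$.
2. For each $s\in\{0,y\}$, repeat the following $m$ times:
   - Set $u(v)=s(v)$ on $\operatorname{supp}y$, $u(v)=c$ on $Z$, and $u(v)=B$ elsewhere.
   - Compute and record $x=\text{CapGreedy}(s,u)$.
   - Add to $Z$ every $v\notin\operatorname{supp}y$ with $x(v)>c$.
3. If $d<H$, call Search$(y+a,d+1)$ for every vector $a$ such that
   - $\operatorname{supp}a\subseteq Z$ and $1\le|\operatorname{supp}a|\le r$;
   - every non-zero entry of $a$ lies in $\mathcal L$ and exceeds $c$;
   - $\|y+a\|_1\le k$.

In Lemmas 5–7, $\mathsf{opt}$ also refers to the coarse instance. The analysis uses the following notation.

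- The vector $o$ is obtained from an optimum by rounding each entry greater than $\delta B$ down to a multiple of $q$. Such an entry loses at most $q-1\le\delta^2B$, so Lemma 1(ii) gives $f(o)\ge(1-\delta)\mathsf{opt}$. Every entry of $o$ greater than $\delta B$ lies in $\mathcal L$.
- For a call with cap $c$ and final pool $Z$, let $R=\{v\in Z:o(v)>c\}$.
- A call is *consistent* if $y=o|_{\operatorname{supp}y}$.
- A call is *good* if it is consistent and $f(o-o|_R)\ge(1-\delta)f(o)$.

We first bound the size of the tree.

**Lemma 5.** Every call has $|\operatorname{supp}y|\le13r\ln m$. The number of calls is $2^{O(r\log^2m)}$.

*Proof.* Suppose a child adds $j\le r$ coordinates to $y$. Each new entry is at least $c+1>B\pi(y)$. Since $B/k\ge1/r$,

$$\pi(y+a)\ge\pi(y)\Big(1+\frac j{12r}\Big)\ge\pi(y)\,e^{j/(13r)}.$$

The last step uses $\ln(1+t)\ge12t/13$ for $0\le t\le1/12$. At the root $\pi=1/m$, and always $\pi\le1$. Hence every support has size at most $N=\lfloor13r\ln m\rfloor$.

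A run of CapGreedy adds at most $k/(c+1)\le rm$ elements to the pool, so $|Z|\le2rm^2$. Also $|\mathcal L|\le2m^2$.

Describe each coordinate in $\operatorname{supp}y$ by a triple: the depth of the ancestor that guessed it, its position in that ancestor's pool, and its value. The algorithm is deterministic, so this set of triples determines the call. There are at most $rM$ possible triples, where $M=4Hm^4$. The number of calls is therefore at most

$$\sum_{i\le N}\binom{rM}{i}\le M^N\Big(1+\frac1M\Big)^{rM}\le M^Ne^r=2^{O(r\log^2m)}.\qquad∎$$

**Lemma 6.** Some call is good.

*Proof.* Suppose not. We follow a path of consistent calls from the root. At each of them $R\ne\emptyset$, since otherwise the call would be good. Let $A=R$ if $|R|\le r$, and otherwise let $A$ be any $r$ elements of $R$. For $v\in A$ we have $o(v)\ge c+1>\delta B$, so $o(v)\in\mathcal L$. Thus, at every depth below $H$, the call has a consistent child with vector $y+o|_A$.

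The path makes $H$ steps, and their sets $A$ are pairwise disjoint. By Lemma 5, at most $13\ln m$ steps have $|A|=r$. So at least $m$ steps have $A=R$. Let $A_1,\dots,A_m$ be the sets of $m$ such steps. Their calls are not good, so $f(o)-f(o-o|_{A_i})>\delta f(o)$ for each $i$.

Now remove these disjoint parts from $o$ one after another. By diminishing returns,

$$f(o)<\sum_{i=1}^m\big(f(o)-f(o-o|_{A_i})\big)\le f(o)-f\Big(o-\sum_{i=1}^m o|_{A_i}\Big)\le f(o),$$

a contradiction. ∎

**Lemma 7.** A good call records a vector of value at least $(\alpha-6\delta)\mathsf{opt}$.

*Proof.* We verify the hypotheses of Lemma 4 with

$$w=o-o|_R,\qquad\omega=\|y\|_1/k,\qquad\theta=2\delta+\omega/12.$$

The set $R$ is disjoint from $\operatorname{supp}y$, so $w$ agrees with $y$ on $\operatorname{supp}y$. In particular $y\le w$ and $\|w-y\|_1\le(1-\omega)k$.

Fix $s\in\{0,y\}$. The vector $w_s=w-y+s$ agrees with $s$ on $\operatorname{supp}y$ and is at most $c$ on the final pool. Hence $w_s\le u$ in each of the $m$ runs that start from $s$.

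Let $z_j$ be an iterate of the $j$th such run that minimizes $f(z_j\vee w_s)$. On $\operatorname{supp}y$, every $z_j$ agrees with $w_s$. For any other element $v$, at most one index $j$ has $z_j(v)>c$, because $v$ enters the pool after that run and is capped from then on. For $j$ uniform in $\{1,\dots,m\}$, it follows that

$$\mathbb E\big[(z_j\vee w_s)(v)-w_s(v)\big]\le\delta(B-w_s(v))+(c-w_s(v))_+\le\Big(\delta+\frac cB\Big)(B-w_s(v)).$$

Since $\delta+c/B\le\theta$, Lemma 1(i) gives an index $j$ with $f(z_j\vee w_s)\ge(1-\theta)f(w_s)$. By the choice of $z_j$, this inequality holds at every iterate of run $j$.

Lemma 4 now gives a recorded vector of value at least $(\alpha-2\delta)f(w)-2\delta\,\mathsf{opt}$. The call is good, so $f(w)\ge(1-\delta)^2\mathsf{opt}$, and the claim follows. ∎

**Theorem 2.** Let $0<\epsilon\le1/2$ and $r=\lceil k/B\rceil$. OptDrSub is a deterministic $(1-1/e-\epsilon)$-approximation for non-monotone DrSMC that makes

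$$n\cdot2^{O(r\log^2(1/\epsilon))}$$

queries. In particular, for $B=k$ and fixed $\epsilon$, it makes $O(n)$ queries.

*Proof.* All recorded vectors are feasible for the coarse instance, so the output is feasible. By Lemmas 2, 6 and 7, its ratio to the original optimum is at least

$$(\alpha-6\delta)(1-\delta)^2\ge\alpha-8\delta\ge1-1/e-\epsilon.$$

The coarse budget is at most $2m^2n$. Hence Estimate and each run of CapGreedy make $O(m^2n)$ queries. Each call of Search performs at most $2m$ runs. Coarsening at most doubles $r$, so Lemma 5 bounds the total by $O(m^3n)\cdot2^{O(r\log^2m)}$. ∎

If we allow more queries, the surplus in Lemma 4 absorbs the error terms.

**Corollary 1.** For $n\ge2$, DrSMC has a deterministic $(1-1/e)$-approximation that makes $n^{O(r)}$ queries.

*Proof.* Take $m=96n$, pass to the coarse instance, and run Estimate. As before, $f$, $B$, $k$ and $r$ now refer to this instance. Enumerate all feasible $y$ with $|\operatorname{supp}y|\le24r$ and all $c\in\{0,\dots,B\}$. For each $s\in\{0,y\}$, run CapGreedy with $u=s$ on $\operatorname{supp}y$ and $u=c$ elsewhere. Return the best output, scaled by $\Delta$. Since $B\le k=O(n^3)$, this takes $n^{O(r)}$ queries.

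Let $w$ be a coarse optimum. Consider the choice in which $y$ keeps the $\min\{24r,n\}$ largest entries of $w$ and $c$ is the largest entry of $w-y$. Put $\omega=1-\|w-y\|_1/k$. Then $\omega\ge1/n$ and

$$c\le\frac{\|y\|_1}{24r}\le\frac{\omega k}{24r}\le\frac{\omega B}{24}.$$

By Lemma 1(i), Lemma 4 applies with $\theta=\omega/24$. The best output has value at least $(\alpha+\omega/24-2\delta)f(w)\ge(\alpha+2\delta)f(w)$. By Lemma 2, the overall ratio is at least $(\alpha+2\delta)(1-2\delta)\ge\alpha$. ∎

## 5 Lower Bounds

We now show that the ratio, the factor $n$, and the exponential dependence on $r$ in Theorem 2 are each necessary. Part (a) below is a direct transfer of classical hardness. Part (c) adapts the hidden-partition construction of Feige, Mirrokni and Vondrák [14].

**Theorem 3.** Let $0<\eta\le1/2$.

(a) For $B=k$ and constant $\eta$, no algorithm that makes $\mathrm{poly}(n,k)$ queries has ratio $1-1/e+\eta$, even with randomization.

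(b) For every $n$ and every $B=k$, a deterministic algorithm with ratio $\rho$ makes at least $\rho n-2$ queries in the worst case.

(c) Let $p=\lfloor\min\{n,k/B\}/2\rfloor\ge1$. An algorithm with expected ratio $1/2+\eta$ makes at least $\frac\eta4e^{\eta^2p/8}-1$ queries in the worst case.

*Proof.* (a) For a non-negative monotone submodular set function $g$ and a bound $k\le n$, no algorithm with $\mathrm{poly}(n)$ value queries approximates $\max_{|S|\le k}g(S)$ within $1-1/e+\eta$ [19, 27]. Put $f(x)=g(\operatorname{supp}x)$. This function is DR-submodular because $g$ is monotone and submodular. The two problems have the same optimum, a query to $f$ costs one query to $g$, and the support of a feasible vector is a feasible set.

(b) Run the algorithm on $f(x)=\|x\|_1$. Let $x_1,\dots,x_Q$ be its queries and $x_0$ its output. The polytope

$$\{a\in\mathbb R_{\ge0}^E:\ \|a\|_1=n,\ \ \langle a,x_i\rangle=\|x_i\|_1\text{ for }0\le i\le Q\}$$

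contains the all-ones vector. It therefore has a vertex $a$ with at most $Q+2$ non-zero entries, one of which is at least $n/(Q+2)$.

On the objective $\langle a,x\rangle$, the algorithm receives the same answers and returns $x_0$, whose value is at most $k$. The optimum is at least $kn/(Q+2)$. Hence $\rho\le(Q+2)/n$.

(c) Fix $p$ disjoint pairs of elements, and mark one element of each pair independently and uniformly at random. Let $a(x)$ and $b(x)$ be the averages of $x(v)/B$ over the marked elements and over their partners, respectively. With $\gamma=\eta/2$, define

$$f_0(x)=a+b-\tfrac12(a+b)^2,\qquad f(x)=f_0(x)+\tfrac12(|a-b|-\gamma)_+^2.$$

The derivative of $t\mapsto\frac12(|t|-\gamma)_+^2$ is non-decreasing and $1$-Lipschitz. Hence the partial derivatives of $f$ with respect to $a$ and $b$ are non-increasing in both variables, and $f$ is DR-submodular. So is $f_0$, which does not depend on the marking. Also $0\le f_0\le1/2$ and $0\le f\le1$. Giving $B$ units to each marked element is feasible and has $f$-value at least $1-\gamma$.

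For fixed $x$, the difference $a-b$ is an average of $p$ independent, mean-zero variables in $[-1,1]$. Hoeffding's inequality gives

$$\Pr[f(x)\ne f_0(x)]\le2e^{-\gamma^2p/2}.$$

Suppose the algorithm makes at most $Q$ queries. Fix its random bits and run it on $f_0$. Except with probability $2(Q+1)e^{-\gamma^2p/2}$ over the marking, $f$ and $f_0$ agree on all queries and on the output. In that event, the run on $f$ is identical and has value at most $1/2$. Averaging over the random bits,

$$\tfrac12+\tfrac\eta2\le\big(\tfrac12+\eta\big)(1-\gamma)\le\tfrac12+2(Q+1)e^{-\eta^2p/8},$$

which proves the bound. ∎

The loss $\epsilon$ in Theorem 2 is also necessary for deterministic linear-query algorithms. By [13, Theorem 18], a deterministic algorithm with ratio exactly $1-1/e$ for monotone set functions and $k=\lfloor n^{2/3}\rfloor$ needs $\Omega(n^{4/3})$ queries. The embedding in part (a) transfers this bound to $B=k$.

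## 6 Conclusion

For non-monotone DrSMC with $B=k$, the optimal approximation ratio is $1-1/e$, and a deterministic algorithm comes within any fixed $\epsilon$ of it using $O(n)$ queries. The same guarantee holds with polynomially many queries whenever $k/B=O(\log n)$.

Our constants are large, and we have not evaluated the algorithm experimentally, for instance on the revenue maximization problems considered in [5, 26]. It remains open whether $n\cdot\mathrm{poly}(1/\epsilon)$ queries suffice for $B=k$. It is also open whether the general bound can be reduced to $O_\epsilon(n)+2^{O_\epsilon(r)}$.
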